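# A single stroke can fool any image classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai and Gifford showed that, in all but one class of any classifier, most $n$-by-$n$ images change label after $O(n)$ pixel changes. They read this as a statement about line drawings. However, their pixels may be scattered, and a line through them may need length $n^{3/2}$. We prove that one connected stroke of length $O(n\sqrt{\log n})$ always suffices. Length $O(n)$ does not: we construct a classifier that withstands strokes of length $\Omega(n(\log n)^{1/4})$. We then show that $n(\log n)^{1/4}$ is the exact order in two settings. The first is classifiers that tolerate a small rate of random pixel noise. The second is arbitrary classifiers that separate two distributions with independent pixels. None of the bounds depends on the number of channels or the bit depth.

## 1 Introduction

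Concentration of measure explains why image classifiers have adversarial examples, but it says little about their shape. Dai and Gifford [5] proved that $O(n)$ pixel changes defeat every classifier of $n$-by-$n$ images, including a human one. A line across an image also has about $n$ pixels, so they proposed that their bound reflects the saliency of line drawings. Their theorem does not establish this, because it gives no control over where the changed pixels lie.

Here we require the perturbation to lie on a *stroke*, a path drawn without lifting the pen. Strokes are a very small family. There are $e^{\Theta(n\log n)}$ sets of $n$ pixels, but only $e^{O(n)}$ strokes of length $n$. Nevertheless, every classifier can be fooled by a stroke whose length exceeds $n$ by a factor of only $O(\sqrt{\log n})$.

Some unbounded factor is necessary. A classifier can detect the trace that a short stroke leaves at many scales, and this lets it withstand length of order $n(\log n)^{1/4}$. Our main technical result is an attack of the same order, along a random curve that bends just enough at every scale to leave no trace. It determines the optimal robustness, up to a constant factor, in the two settings of the abstract. For arbitrary classifiers with no assumption about noise, a factor of $(\log n)^{1/4}$ remains between our bounds.

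### 1.1 Related work

Bounds that apply to all classifiers have been derived from isoperimetry in [5, 6, 13] and from optimal transport in [4]. They measure perturbations by $p$-norms, which ignore the positions of pixels. Attacks by scratches, doodles and strokes have been demonstrated on trained networks [7, 8, 14]. We know of no earlier bound for such attacks that covers all classifiers.

The distance defined by strokes is essentially the word metric of the planar lamplighter graph, whose embeddings were recently studied in [1]. Peres and Revelle [16] showed that the lamplighter walk over the $n$-by-$n$ torus has relaxation time of order $n^2\log n$. Our Theorem 1 combines a form of their inequality with the Gromov–Milman concentration argument [9], and only the application is new. The results at the scale $n(\log n)^{1/4}$ lie below what the spectral gap can give.

Our robust classifier uses the mechanism behind the Leighton–Shor matching theorem [10], in the form due to Talagrand [18]. Our attack uses a known way of writing a martingale as an average of two Gaussian vectors; see [17, Lemma 2.4], and [11] for a discrete relative. Paths that are random at all scales were used in [2], following Benjamini, Pemantle and Peres, to hide a signal in Gaussian noise. There the path is independent of the noise. Here the two are dependent, and the perturbed image has exactly a prescribed distribution.

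Section 2 states the results and Section 3 applies them to human classification. Section 4 concludes, and Appendix A contains the full proofs.

## 2 Results

We give a bound for all classifiers, then a robust construction, and then the bounds that match it. Throughout, $n\ge2$, and $K$ denotes a positive absolute constant that may change between occurrences.

### 2.1 Preliminaries

Let $P=\{1,\dots,n\}^2$ be the set of pixels. A pixel with $h$ channels and bit depth $b$ takes values in a set $Q$ of size $2^{hb}$. The image space is $\Omega=Q^P$, and $\mu$ is the uniform distribution on it.

#### Classifiers and classes

A classifier is any function from $\Omega$ to a finite set of labels. Its classes are the preimages of the labels. As in [5], a class $C$ is *interesting* if $0<\mu(C)\le1/2$. At most one nonempty class fails this condition.

#### Strokes and robustness

**Definition 1.** A *stroke of length $L$* is a sequence of pixels $p_0,\dots,p_k$ with $k\le L$ and $\|p_i-p_{i+1}\|_1\le1$ for all $i$.

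A stroke may retrace itself, and the attacker may give its pixels any values.

**Definition 2.** An image $x$ is *robust to strokes of length $L$* if every image that differs from $x$ only on one such stroke has the same label as $x$. A nonempty class is *$r$-robust* to these strokes if at least a fraction $r$ of its images are robust to them.

Let $o=(1,1)$. Let $d(x,y)$ be the least length of a stroke that starts and ends at $o$ and visits every pixel where $x$ and $y$ differ. This is a pseudometric. We call a score $f:\Omega\to\mathbb R$ *stroke-Lipschitz* if $|f(x)-f(y)|\le d(x,y)$ for all $x,y$.

### 2.2 Universal upper bound on robustness to strokes

**Theorem 1.** *For every classifier and every $c>0$, no interesting class is $2e^{-c}$-robust to strokes of length $Kc\,n\sqrt{\ln n}$.*

*Proof sketch.* Consider the cost of an attack when the pen starts at pixel $p$. This cost changes by at most 1 when $p$ moves one step, and it does not depend on the value of pixel $p$. These facts bound its variance by the number of grid edges times the electrical resistance of the grid, which is $O(n^2\log n)$. See Appendix A.1. ∎

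#### Strokes of length O(n) do not always suffice

Let $\xi_p(x)=\pm1$ be the leading bit of the first channel of pixel $p$, and let $\Sigma(x)=\sum_p\xi_p(x)$. The *majority label* of $x$ is the sign of $\Sigma(x)$, with ties broken by $\xi_o(x)$. Majority is easily fooled by painting a few rows. We repair it as follows.

Regard a stroke $\gamma$ as a polygonal curve, and put

$$\psi_\gamma(p)=\ln\frac{2n}{1+\operatorname{dist}(p,\gamma)},$$

where the distance is Euclidean. Let $K_0\ge1$ be the absolute constant of Lemma 4 below, and let $\kappa=1/(8K_0)$. Given $t\in(0,1)$ with $\kappa t(\ln n)^{1/4}\ge1$, set

$$\ell=\lfloor\kappa t\,n(\ln n)^{1/4}\rfloor-n,\qquad L=2\ell+2n.$$

Call $x$ *typical* if $|\langle\xi(x),\psi_\gamma\rangle|\le K_0L(\ln n)^{3/4}$ for every stroke $\gamma$ of length $L$. Let $A_\pm$ be the set of typical images with $\pm\Sigma\ge tn$.

> **Algorithm 1: Guarded majority**
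>
> **Input:** an image $x$. **Result:** a label in $\{+,-\}$.
>
> 1. If $x$ differs from some image in $A_+$ only on a stroke of length $\ell$, return $+$.
> 2. If $x$ differs from some image in $A_-$ only on a stroke of length $\ell$, return $-$.
> 3. Otherwise return the majority label of $x$.

**Theorem 2.** *Both classes of Algorithm 1 are interesting. Both are $(1-t-2/n)$-robust to strokes of length $\kappa t\,n(\ln n)^{1/4}-n$. The algorithm returns the majority label on all but a fraction $1/n$ of images.*

*Proof sketch.* The function $\psi_\gamma$ equals $\ln 2n$ on $\gamma$. An attack along $\gamma$ that moves $\Sigma$ by $n$ therefore moves $\langle\xi,\psi_\gamma\rangle$ by $n\ln 2n$. A chaining argument shows that almost all images are typical. Such an attack can join two typical images only if $L(\ln n)^{3/4}$ is at least of order $n\ln n$. See Appendix A.2. ∎

#### The exponent 1/4 is optimal for classifiers that tolerate noise

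The matching bounds come from an inequality for real-valued scores.

**Theorem 3.** *Let $Q$ be any finite set and let $x\in Q^P$ have independent pixels. Every stroke-Lipschitz $f$ satisfies*

$$\sum_{p\in P}\operatorname{Var}\big(\mathbb E[f(x)\mid x_p]\big)\le K n^2\sqrt{\ln n}.$$

*Proof sketch.* We draw a Gaussian curve whose slope changes by about $(\ln n)^{-1/2}$ at each of about $\ln n$ scales. The changes add in squares, so the expected length is $O(n)$. Revealing the curve from coarse to fine turns a shift spread over the image into a shift along the curve, through a martingale with bounded quadratic variation. This martingale can be absorbed exactly into Gaussian noise. One stroke thus realizes a mean shift of norm about $(\ln n)^{-1/4}$. A map of bounded variation adapts the curve to nonuniform shifts. See Appendix A.3. ∎

**Definition 3.** Let $x^\tau$ be obtained from $x$ by resampling each pixel independently with probability $\tau\in(0,1)$. The *noise failure rate* of a class $C$ is $\delta_\tau(C)=\Pr(x^\tau\notin C\mid x\in C)$, where $x\sim\mu$.

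**Theorem 4.** *For every classifier, every $\tau\in(0,1)$ and every $c>0$, no interesting class $C$ is $(3\delta_\tau(C)+1/c)$-robust to strokes of length*

$$Kc\,n(\ln n)^{1/4}\sqrt{\ln(1/\tau)}.$$

*Proof sketch.* Applying Theorem 3 after fixing random sets of pixels bounds the part of a score that survives noise. We use this for the distance to the complement of $C$. See Appendix A.4. ∎

Very little noise tolerance is needed. Any rate $\tau=\exp(-(\ln n)^{o(1)})$ gives length $n(\ln n)^{1/4+o(1)}$. For a fixed rate the bounds match.

**Corollary 1.** *For every $r\in(0,1)$ and every sufficiently small $\tau>0$, there are $c_1,c_2>0$ such that the following hold for all large $n$.*

1. *No interesting class with $\delta_\tau\le r/4$ is $r$-robust to strokes of length $c_1n(\ln n)^{1/4}$.*
2. *Some interesting class with $\delta_\tau\le r/4$ is $r$-robust to strokes of length $c_2n(\ln n)^{1/4}$.*

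#### The exponent 1/4 is optimal for all classifiers on data with independent pixels

Suppose now that a uniform label $i\in\{+,-\}$ is drawn, and then an image is drawn from a product distribution $\mu_i=\bigotimes_p\mu_{i,p}$. Measure the separation of the two distributions by

$$H^2=\sum_{p\in P}\sum_{q\in Q}\Big(\sqrt{\mu_{+,p}(q)}-\sqrt{\mu_{-,p}(q)}\Big)^2.$$

The *robust accuracy* of a classifier is the probability that the image is both labelled correctly and robust.

**Theorem 5.** *Against strokes of length $L$, every classifier has robust accuracy at most*

$$\frac12+\frac{KHn(\ln n)^{1/4}}{L}.$$

*Proof sketch.* Theorem 3 bounds the rate at which the mean of a stroke-Lipschitz score changes along a path from $\mu_-$ to $\mu_+$. See Appendix A.5. ∎

For example, fix $\alpha>0$ and let $\mu_\pm$ have density $\prod_p(1\pm\alpha\xi_p/n)$ with respect to $\mu$. Without an attacker, the best accuracy tends to $\Phi(\alpha)$, where $\Phi$ is the standard normal distribution function.

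**Corollary 2.** *In this example, the best robust accuracy over all classifiers tends to $\Phi(\alpha)$ if $L/(n(\ln n)^{1/4})\to0$. It tends to $1/2$ if this ratio tends to infinity.*

### 2.3 Summary of bounds and their relation to scattered perturbations

**Table 1.** Attainable robustness, with $r$, $\tau$ and $\alpha$ fixed.

| Perturbation | Setting | Upper bound | Lower bound |
|---|---|---|---|
| Any set of pixels [5] | All classifiers | $O(n)$ | $\Omega(n)$ |
| One stroke | All classifiers | $O(n(\log n)^{1/2})$ | $\Omega(n(\log n)^{1/4})$ |
| One stroke | Noise-tolerant classifiers | $O(n(\log n)^{1/4})$ | $\Omega(n(\log n)^{1/4})$ |
| One stroke | All classifiers, data of Corollary 2 | $O(n(\log n)^{1/4})$ | $\Omega(n(\log n)^{1/4})$ |

Finding scattered pixels and joining them afterwards can cost a factor $\sqrt n$. Choosing the pixels and the line together costs only a fractional power of $\log n$, and this cost cannot be removed.

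## 3 Human classification decisions can be changed by one stroke

Dai and Gifford model a person as a classifier by recording the first label that the person gives each image. They assume that at least half of all images receive no label. Under this assumption, Theorem 1 shows that most labelled images lose their label after one stroke, which covers a fraction $O(\sqrt{\log n}/n)$ of the image.

Images that a person finds meaningful are presumably much rarer than one in two. For rare classes, much shorter strokes suffice.

**Theorem 6.** *Let $r\in(0,1)$ and let $1\le m<n$ be an integer. No class with $\mu(C)\le(r/4)^{m^2}$ is $r$-robust to strokes of length*

$$K\,\frac nm\sqrt{\ln n}\,\ln\frac{2m}{r}.$$

*Proof sketch.* Cover the image by $m^2$ small squares. For most images in a rare class, some square makes the class a minority once the pixels outside that square are fixed. We apply Theorem 1 in that square. See Appendix A.6. ∎

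In particular, if $\mu(C)\le e^{-(\ln n)^2}$, then for each fixed $r$ strokes of length $o(n)$ suffice. So the line-drawing interpretation of [5] is valid at length $O(n)$ for rare classes, although Theorem 2 shows that it fails at that length in general. These statements concern most members of a class under the uniform distribution. They need not apply to a particular photograph.

## 4 Conclusion

One stroke of nearly linear length defeats every image classifier. The optimal length is of order $n(\log n)^{1/4}$ for noise-tolerant classifiers, and also for arbitrary classifiers on the data of Corollary 2.

We have not removed the noise assumption from Corollary 1. We conjecture that every stroke-Lipschitz score has variance $O(n^2\sqrt{\log n})$, which would remove it. Our bounds are also asymptotic existence statements, and we do not address the cost of finding the strokes.

## References

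1. G. Antonelli, E. Caputo, N. Cavallucci, L. Nalon, A. Naor, P. Wald. Planar lamplighter is not of negative type. arXiv:2608.16706, 2026.
2. E. Arias-Castro, E. Candès, H. Helgason, O. Zeitouni. Searching for a trail of evidence in a maze. *Ann. Statist.* 36, 2008.
3. F. Aurenhammer, F. Hoffmann, B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica* 20, 1998.
4. A. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.
5. Z. Dai, D. K. Gifford. Image classifiers can not be made robust to small perturbations. arXiv:2112.04033, 2021.
6. A. Fawzi, H. Fawzi, O. Fawzi. Adversarial vulnerability for any classifier. *NeurIPS*, 2018.
7. L. Giulivi et al. Adversarial scratches: deployable attacks to CNN classifiers. arXiv:2204.09397, 2022.
8. A. Gupta, A. Pandya, P. Lin, C. Adami, E. Dolson. STROKE: simple sparse structural occlusions for black-box adversarial attacks. arXiv:2610.32932, 2026.
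9. M. Gromov, V. Milman. A topological application of the isoperimetric inequality. *Amer. J. Math.* 105, 1983.
10. T. Leighton, P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* 9, 1989.
11. Y. P. Liu, A. Sah, M. Sawhney. A Gaussian fixed point random walk. arXiv:2104.07009, 2021.
12. L. Loomis, H. Whitney. An inequality related to the isoperimetric inequality. *Bull. Amer. Math. Soc.* 55, 1949.
13. S. Mahloujifar, D. Diochnos, M. Mahmoody. The curse of concentration in robust learning. *AAAI*, 2019.
14. R. Nara, Y. Matsui. Adversarial doodles: interpretable and human-drawable attacks provide describable insights. arXiv:2311.15994, 2023.
15. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
16. Y. Peres, D. Revelle. Mixing times for random walks on finite lamplighter groups. *Electron. J. Probab.* 9, 2004.
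17. A. Song. Sum of Gaussian vectors and large sets. arXiv:2602.22342, 2026.
18. M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

## A Proofs of statements

We use the orthogonal decomposition $f=\sum_{S\subseteq P}f_S$ of a function of independent pixels [15, Chapter 8]. The term $f_S$ depends only on the pixels in $S$ and has mean zero in each of them. In particular, $f_{\{p\}}=\mathbb E[f\mid x_p]-\mathbb Ef$. If $f$ does not depend on $x_p$, then $f_S=0$ whenever $p\in S$. Unmarked norms are Euclidean or $L^2$ norms.

### A.1 Proof of Theorem 1

#### A variance bound

**Lemma 1.** *There is $R\le K\ln n$ with the following property. If $F:P\times\Omega\to\mathbb R$ and $F(p,\cdot)$ does not depend on $x_p$ for any $p$, then*

$$\operatorname{Var}F(o,\cdot)\le R\sum_{p\sim p'}\|F(p,\cdot)-F(p',\cdot)\|^2,$$

*where the sum is over the edges of the grid.*

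*Proof.* The grid Laplacian has an orthonormal cosine eigenbasis indexed by $k\in\{0,\dots,n-1\}^2$. The eigenfunctions are bounded by $2/n$, and the $k$th eigenvalue is at least $4\|k\|^2/n^2$. By Cauchy–Schwarz, every function $\phi$ from $P$ to a Hilbert space satisfies

$$\|\phi(o)-\phi(q)\|^2\le R\sum_{p\sim p'}\|\phi(p)-\phi(p')\|^2\quad\text{for all }q\in P,$$

with $R=\sum_{k\ne0}4/\|k\|^2\le K\ln n$. For nonempty $S$, apply this to $\phi(p)=F(p,\cdot)_S$ and a pixel $q\in S$, where $\phi(q)=0$. Then sum over $S$. ∎

Given a stroke-Lipschitz $f$, let $F(p,x)$ be the minimum of $f(y)+k$ over all $k$-step strokes from $p$ to $o$ and all $y$ that differ from $x$ only on the stroke. Then:

- $F(o,\cdot)=f$;
- $F(p,\cdot)$ does not depend on $x_p$;
- $|F(p,x)-F(p',x)|\le1$ when $p\sim p'$.

The grid has fewer than $2n^2$ edges, so Lemma 1 gives

$$\operatorname{Var}f\le Kn^2\ln n.\tag{1}$$

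#### Proving Theorem 1

Take $f(x)=d(x,\Omega\setminus C)$ and define $F$ as above. Let $m(z)=\mu(f>z)$, so that $m(0)\le\mu(C)\le1/2$.

For $z\ge0$, the function $G=(F-z-2n)_+$ vanishes at every $(p,x)$ with $f(x)\le z$. Lemma 1 therefore gives $\operatorname{Var}G(o,\cdot)\le2n^2R\,m(z)$. Since $G(o,\cdot)$ is supported on a set of measure at most $1/2$, for every $a>0$ we also have

$$\operatorname{Var}G(o,\cdot)\ge\tfrac12\|G(o,\cdot)\|^2\ge\tfrac12a^2\,m(z+2n+a).$$

With $a=n\sqrt{8R}$, this yields $m(z+2n+a)\le m(z)/2$. Hence

$$m(L)<2\cdot2^{-L/(2n+a)}\mu(C).$$

Every image of $C$ that is robust to strokes of length $L$ has $f>L$. Since $2n+a\le Kn\sqrt{\ln n}$, the theorem follows. ∎

### A.2 Proof of Theorem 2

Fix an integer $L$ with $n\le L\le n^2$. By repeating pixels, we may assume that each stroke of length $L$ has exactly $L$ steps. We view it as a 1-Lipschitz curve $\gamma:[0,L]\to[1,n]^2$. The set $\mathcal S$ of these curves has at most $n^25^L$ elements. Put

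$$\Delta(\gamma,\gamma')^2=\frac1L\int_0^L\|\gamma(s)-\gamma'(s)\|^2\,ds.$$

#### Properties of the test functions

**Lemma 2.** *For $\gamma,\gamma'\in\mathcal S$, we have $\|\psi_\gamma\|\le KL$ and $\|\psi_\gamma-\psi_{\gamma'}\|^2\le KL\,\Delta(\gamma,\gamma')$.*

*Proof.* Write $D_\gamma(p)=1+\operatorname{dist}(p,\gamma)\in[1,2n]$. Let $v$ range over the powers of two in $[1,2n]$. If a set of parameters is covered by $N$ intervals of length $v$, then at most $KNv^2$ pixels lie within $2v$ of its image under $\gamma$. Since $[0,L]$ is covered by $KL/v$ such intervals,

$$\|\psi_\gamma\|^2\le K\sum_vLv\ln^2(2n/v)\le KLn\le KL^2.$$

For the second bound, by symmetry it suffices to sum over the pixels with $D_\gamma(p)\le D_{\gamma'}(p)$. Let $\gamma(s(p))$ be a point of $\gamma$ nearest to $p$, and let $g(s)=\|\gamma(s)-\gamma'(s)\|$. Then

$$0\le\psi_\gamma(p)-\psi_{\gamma'}(p)\le\ln\Big(1+\frac{g(s(p))}{D_\gamma(p)}\Big).$$

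For $a\in\{2^j:j\in\mathbb Z\}$, let $E_a=\{s:a\le g(s)<2a\}$, and let $\ell_a$ be the Lebesgue measure of $\{g\ge a/2\}$. Writing $\Delta=\Delta(\gamma,\gamma')$, Chebyshev's inequality gives

$$\ell_a\le L\min(1,4\Delta^2/a^2).$$

The function $g$ is 2-Lipschitz and at most $2L$. So each point of $E_a$ lies in a subinterval of $[0,L]$ of length $a/4$ on which $g\ge a/2$. Taking a maximal $a$-separated subset shows that $E_a$ is covered by $K\ell_a/a$ intervals of length $a$.

Now consider the pixels with $s(p)\in E_a$ and $v\le D_\gamma(p)<2v$.

- If $v\le a$, they contribute at most $K\ell_av\ln^2(1+2a/v)$ to the squared norm.
- If $v>a$, they contribute at most $K\min(\ell_a/a,L/v)\,a^2\le K(\ell_a/a)^{3/4}(L/v)^{1/4}a^2$.

Summing over $v$ gives at most $Ka\,\ell_a^{3/4}L^{1/4}$. Summing over $a$ then gives at most

$$KL\sum_aa\min(1,4\Delta^2/a^2)^{3/4}\le KL\Delta.\qquad∎$$

#### Most images are typical

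We use the following case of Talagrand's ellipsoid theorem [18, Section 4.1]. It is the finiteness of $\gamma_{1,2}$ for the ellipsoid with semi-axes $1/i$.

**Lemma 3 (Talagrand).** *Let $T$ be a nonempty finite subset of $\{z\in\ell^2:\sum_{i\ge1}i^2z_i^2\le1\}$. There are subsets $T_j\subseteq T$, with $|T_0|=1$ and $|T_j|\le2^{2^j}$, such that $\sum_{j\ge0}4^j\operatorname{dist}(z,T_j)^2\le K$ for all $z\in T$.*

**Lemma 4.** *There is an absolute constant $K_0\ge1$ such that a uniform $\xi\in\{\pm1\}^P$ satisfies, with probability at least $1-1/n$,*

$$\max_{\gamma\in\mathcal S}|\langle\xi,\psi_\gamma\rangle|\le K_0L(\ln n)^{3/4}.$$

*Proof.* Expand $s\mapsto\gamma(Ls)$ in the orthonormal cosine basis of $L^2[0,1]$. Its coefficients $c_k\in\mathbb R^2$ satisfy $\|c_0\|\le2L$ and $\sum_k\pi^2k^2\|c_k\|^2\le L^2$. The metric $\Delta$ is the $\ell^2$ distance between coefficient sequences. So Lemma 3 applies after scaling by $KL$.

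We obtain sets $T_j\subseteq\mathcal S$ such that, for every $\gamma$, the numbers $\beta_j=2^j\Delta(\gamma,T_j)/L$ satisfy $\sum_j\beta_j^2\le K$. Choose $J\le K\ln n$ with $2^{2^J}\ge|\mathcal S|$, and replace $T_J$ by $\mathcal S$. Let $\gamma_j$ be a point of $T_j$ nearest to $\gamma$. By Lemma 2,

$$\|\psi_{\gamma_j}-\psi_{\gamma_{j-1}}\|\le KL\,2^{-j/2}\sqrt{\beta_j+\beta_{j-1}}.$$

There are at most $2^{2^{j+1}}$ possible differences at level $j$. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$, every difference $a$ at every level $j$ satisfies

$$|\langle\xi,a\rangle|\le K(2^{j/2}+\sqrt{\ln n})\|a\|.$$

We include $a=\psi_{\gamma_0}$ as level zero. On this event, telescoping gives

$$|\langle\xi,\psi_\gamma\rangle|\le KL\sqrt{\ln n}+KL\sum_{j\le J}\sqrt{\beta_j}.$$

By Hölder's inequality, the last sum is at most $(J+1)^{3/4}(\sum_j\beta_j^2)^{1/4}\le K(\ln n)^{3/4}$. ∎

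#### Proving Theorem 2

The value $L=2\ell+2n$ lies in $[n,n^2]$. Suppose two typical images $x,y$ differ only on a stroke $\gamma$ of length $L$. Since $\psi_\gamma=\ln2n$ on that stroke,

$$|\Sigma(x)-\Sigma(y)|=\frac{|\langle\xi(x)-\xi(y),\psi_\gamma\rangle|}{\ln2n}\le2K_0L(\ln n)^{-1/4}\le\frac{tn}2.\tag{2}$$

Any two strokes of length $\ell$ can be joined into one of length $L$. By (2), the conditions in steps 1 and 2 of Algorithm 1 cannot both hold. Thus every image in $A_\pm$ has label $\pm$ and is robust to strokes of length $\ell$.

Equation (2) also shows that every typical image receives its majority label. By Lemma 4, these images have measure at least $1-1/n$.

Flipping all bits exchanges the two classes, so each has measure $1/2$. The sum $\Sigma$ takes at most $tn+1$ values in $(-tn,tn)$, each with probability at most $1/n$. Hence $\mu(A_+)=\mu(A_-)\ge\frac12(1-t-2/n)$. ∎

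### A.3 Proof of Theorem 3

Throughout this subsection, put

$$\theta=\tfrac14(\ln n)^{-1/2},\qquad\varepsilon=\tfrac12\sqrt\theta=\tfrac14(\ln n)^{-1/4},\qquad s_0=n^{-4}.$$

Fix $w\in\mathbb R^P$ with $\|w\|=1$ and $|w_p|\ge1/(2n)$ for all $p$. We will couple the sign patterns of Gaussian vectors with means $\varepsilon w$ and $-\varepsilon w$ so that they differ only on a short stroke.

Let

$$\rho_s(y)=\sum_{k\in\mathbb Z}e^{-2\pi^2k^2s}e^{2\pi iky}$$

be the density modulo 1 of a centred Gaussian with variance $s$. For $s\ge3/4$, we have $1/2\le\rho_s\le2$.

#### Assigning regions of the unit square to pixels

Let $\lambda$ be the probability measure $\rho_1(y)\,dt\,dy$ on $[0,1]^2$.

**Lemma 5.** *The unit square can be partitioned into convex polygons $V_p$, $p\in P$, with $\lambda(V_p)=w_p^2$ and*

$$\sum_e|e|\,\|p_e-p'_e\|\le2n.$$

*Here $e$ ranges over the interior edges, $|e|$ is the length of $e$, and $V_{p_e},V_{p'_e}$ are the two cells that share $e$.*

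*Proof.* We use the existence of power diagrams with prescribed masses [3]. It provides numbers $c_p$ such that the cells

$$V_p=\{z\in[0,1]^2:\langle z,p\rangle-c_p\ge\langle z,p'\rangle-c_{p'}\text{ for all }p'\}$$

have $\lambda(V_p)=w_p^2$. The constant vector field $p$ has zero total flux through the boundary of $V_p$. Sum these identities over $p$.

On an edge shared with $V_{p'}$, the outward normal of $V_p$ is $(p'-p)/\|p'-p\|$. Each interior edge therefore contributes $-|e|\,\|p_e-p'_e\|$. Each pair of opposite sides of the square contributes at most $n-1$. ∎

#### A random stroke

Let $A_k,B_k$, $k\ge0$, be independent standard Brownian motions. For $0\le u\le1-s_0$, let $m_u=\lceil\theta/\sqrt{1-u}\rceil$. Define functions $Y_u$ on $[0,1]$ by $Y_0=0$ and

$$dY_u(t)=\frac1{\sqrt{m_u}}\sum_{k=0}^{m_u-1}\big(\cos(2\pi kt)\,dA_k(u)+\sin(2\pi kt)\,dB_k(u)\big).$$

For each $t$, the process $u\mapsto Y_u(t)$ is a standard Brownian motion. The final function $Y=Y_{1-s_0}$ is a trigonometric polynomial, and

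$$\mathbb E\,Y'(t)^2\le4\pi^2\int_{s_0}^1\frac{\theta^2}s\,ds=\pi^2.\tag{3}$$

Its constant term $\eta$ is Gaussian and independent of $\tilde Y=Y-\eta$. The variance of $\eta$ is at least $3/4$, because $m_u=1$ for $u\le3/4$.

Consider the curve $t\mapsto(t,Y(t)\bmod1)$. List the pixels whose cells it passes through, in order. Join consecutive pixels by shortest grid paths, and join both ends to $o$. Call the resulting stroke $\Gamma$.

**Lemma 6.** *The expected number of steps of $\Gamma$ is at most $Kn$.*

*Proof.* Let $e$ be a segment in the square. A point $(t,y)\in e$ lies on the curve exactly when $y-\tilde Y(t)\equiv\eta\pmod1$. Fix $\tilde Y$ and integrate the number of such points over $\eta\in[0,1)$. The result is the total variation of $y-\tilde Y(t)$ along $e$, which is at most $\int_e(1+|Y'(t)|)$.

The density of $\eta$ modulo 1 is at most 2. By (3), the expected number of intersections with $e$ is therefore at most $2(1+\pi)|e|$.

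Almost surely the curve avoids all vertices of the partition. Crossing an interior edge $e$ costs at most $\sqrt2\,\|p_e-p'_e\|$ steps. Crossing the seam $y=0$, which has length 1, costs at most $2n$ steps. The connections to $o$ cost at most $4n$ steps. Lemma 5 now gives the bound. ∎

#### A martingale that concentrates on the stroke

For $a\in\mathbb R^P$, set $\phi_t(y)=a_p/w_p$ when $(t,y)\in V_p$, and extend $\phi_t$ periodically in $y$. Since $V_p$ has area at most $2w_p^2$,

$$\int_0^1\|\phi_t\|^2\,dt\le2\|a\|^2.\tag{4}$$

Define $M_u\in\mathbb R^P$ by requiring, for all $a$,

$$\langle M_u,a\rangle=\int_0^1(\rho_{1-u}*\phi_t)(Y_u(t))\,dt.$$

The choice of cell masses gives $M_0=w$. Write $M=M_{1-s_0}$.

**Lemma 7.** *The process $M_u$ is a continuous martingale. Its total quadratic variation matrix satisfies $[M]\preceq(2/\theta)I$ almost surely. Moreover, $\mathbb E\sum_{p\notin\Gamma}|M_p|\le K$.*

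*Proof.* Write $s=1-u$ and $g_u(t)=(\rho_s'*\phi_t)(Y_u(t))$. The kernel $\rho_s$ is smooth for $s\ge s_0$ and solves $\partial_s\rho_s=\frac12\rho_s''$. Itô's formula gives

$$d\langle M_u,a\rangle=\int_0^1g_u(t)\,dY_u(t)\,dt,$$

so $M_u$ is a martingale. By Bessel's inequality, the quadratic variation of $\langle M_u,a\rangle$ grows at rate

$$\frac1{m_u}\sum_{k<m_u}\Big|\int_0^1g_u(t)e^{2\pi ikt}\,dt\Big|^2\le\frac{\sqrt s}\theta\int_0^1g_u(t)^2\,dt.\tag{5}$$

We bound $g_u(t)$ independently of the position of the curve. By Cauchy–Schwarz,

$$g_u(t)^2\le\Big(\sum_{k\ne0}e^{-2\pi^2k^2s}\Big)\sum_{k\ne0}4\pi^2k^2e^{-2\pi^2k^2s}|\hat\phi_t(k)|^2.$$

The first factor is at most $1/\sqrt{2\pi s}$, which cancels the factor $\sqrt s$ in (5). Also $\int_0^\infty4\pi^2k^2e^{-2\pi^2k^2s}\,ds=2$ for $k\ne0$. Integrating over $s$ and using Parseval's identity and (4), we obtain

$$a^{\mathsf T}[M]a\le\frac2{\theta\sqrt{2\pi}}\int_0^1\|\phi_t\|^2\,dt\le\frac2\theta\|a\|^2.$$

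For the last claim, let $\zeta\sim N(0,s_0)$ be independent of everything else. Then

$$M_p=\frac1{w_p}\int_0^1\Pr\nolimits_\zeta\big((t,Y(t)+\zeta\bmod1)\in V_p\big)\,dt.$$

A pixel outside $\Gamma$ contributes only when adding $\zeta$ moves the point $(t,Y(t)\bmod 1)$ to another cell. By Lemma 5, the interior edges and the seam have total length at most $2n+1$. For fixed $\zeta$, the points that change cell therefore have area at most $(2n+1)|\zeta|$.

The density of $Y(t)$ modulo 1 is at most 2, and $1/|w_p|\le2n$. Hence

$$\mathbb E\sum_{p\notin\Gamma}|M_p|\le2n\cdot2(2n+1)\sqrt{s_0}\le K.\qquad∎$$

#### Absorbing the martingale into noise

**Lemma 8.** *There is a coupling of $X^+\sim N(\varepsilon w,I)$ and $X^-\sim N(-\varepsilon w,I)$ such that*

$$\mathbb E\,d(\operatorname{sign}X^+,\operatorname{sign}X^-)\le Kn.$$

*Proof.* Let $N=\varepsilon(M-w)$ and $V=\varepsilon^2[M]$. By Lemma 7, $V\preceq I/2$. Take an independent standard Gaussian vector $Z$, and put

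$$W=(I-V)^{1/2}Z,\qquad X^\pm=W\pm\varepsilon M.$$

Conditioning on the Brownian motions gives, for every $a$,

$$\mathbb E\,e^{i\langle a,W\pm N\rangle}=e^{-\|a\|^2/2}\;\mathbb E\,e^{\pm i\langle a,N\rangle+a^{\mathsf T}Va/2}=e^{-\|a\|^2/2}.$$

The last expectation equals 1 because it is the expectation of a bounded exponential martingale. Thus $W\pm N$ is standard Gaussian, and $X^\pm=(W\pm N)\pm\varepsilon w$ has the stated law.

Given the Brownian motions, $W_p$ is Gaussian with variance at least $1/2$. The signs of $X_p^+$ and $X_p^-$ differ only if $|W_p|\le\varepsilon|M_p|$. This event has conditional probability at most $|M_p|$.

By Lemma 7, the expected number of differing signs outside $\Gamma$ is at most $K$. Each can be visited by a detour of at most $4n$ steps. Lemma 6 completes the proof. ∎

#### Proving Theorem 3

First let $x$ be uniform on $\{\pm1\}^P$, and write $a_p=\mathbb E[x_pf(x)]$. We may assume $a\ne0$. Choose $w$ with

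$$w_p^2=\tfrac12\big(a_p^2/\|a\|^2+n^{-2}\big),\qquad w_pa_p\ge0.$$

This vector meets our assumptions, and $\langle a,w\rangle\ge\|a\|/\sqrt2$.

Let $G$ be a standard Gaussian vector, let $g=f\circ\operatorname{sign}$, and let $z=\langle w,G\rangle$. Lemma 8 and a Gaussian change of measure give

$$Kn\ge\mathbb Eg(G+\varepsilon w)-\mathbb Eg(G-\varepsilon w)=\mathbb E\big[g(G)\cdot2e^{-\varepsilon^2/2}\sinh(\varepsilon z)\big].$$

Write $2e^{-\varepsilon^2/2}\sinh(\varepsilon z)=2\varepsilon z+U$. Then $\mathbb EU=0$ and $\mathbb EU^2=4(\sinh\varepsilon^2-\varepsilon^2)\le\varepsilon^6$. Also $\mathbb E[g(G)z]=\sqrt{2/\pi}\,\langle a,w\rangle$. By (1),

$$2\varepsilon\sqrt{2/\pi}\,\langle a,w\rangle\le Kn+\varepsilon^3\sqrt{\operatorname{Var}f}\le Kn.$$

Therefore $\|a\|^2\le Kn^2\sqrt{\ln n}$, which is the theorem for uniform bits.

For a general product distribution, draw two independent images $x^+,x^-$. For $\sigma\in\{\pm1\}^P$, let $x^\sigma$ take pixel $p$ from $x^{\sigma_p}$. The function $\sigma\mapsto f(x^\sigma)$ is stroke-Lipschitz, so its coefficients satisfy $\sum_pa_p^2\le Kn^2\sqrt{\ln n}$. Moreover,

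$$\mathbb E[a_p\mid x_p^+,x_p^-]=\tfrac12\big(f_{\{p\}}(x_p^+)-f_{\{p\}}(x_p^-)\big).$$

Jensen's inequality gives $\mathbb Ea_p^2\ge\frac12\|f_{\{p\}}\|^2$. Summing over $p$ proves the theorem. ∎

From now on, $\Lambda=Kn(\ln n)^{1/4}$ denotes the square root of the bound in Theorem 3.

### A.4 Proof of Theorem 4

#### The part of a score that survives noise

**Lemma 9.** *Over any finite pixel alphabet, every stroke-Lipschitz $f$ satisfies*

$$\sum_{S\ne\emptyset}(1-\tau)^{|S|}\|f_S\|^2\le\Lambda^2\ln(1/\tau).$$

*Proof.* Leave each pixel free independently with probability $v$, and fix the others at random values. The restricted function is stroke-Lipschitz. Its single-pixel terms come from the sets $S$ that contain exactly one free pixel. Averaging Theorem 3 over the restriction and using orthogonality gives

$$\sum_{S\ne\emptyset}|S|\,v(1-v)^{|S|-1}\|f_S\|^2\le\Lambda^2.$$

Divide by $v$ and integrate over $v\in[\tau,1]$. ∎

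#### Proving Theorem 4

Let $r$ be the fraction of $C$ that is robust to strokes of length $L$, and let $\delta=\delta_\tau(C)$. To obtain a bound independent of the size of $C$, we stack several images.

Put $m=\lfloor1/(2\mu(C))\rfloor$ and $\beta=m\mu(C)\in[1/4,1/2]$. Regard $m$ independent uniform images $x=(x^1,\dots,x^m)$ as one image with pixel alphabet $Q^m$. The score

$$f(x)=\max_i\min\big(L,\,d(x^i,\Omega\setminus C)\big)$$

is stroke-Lipschitz. Let $B$ be the set of stacks with no member in $C$, so that $\Pr(B)\ge1/2$.

The score equals $L$ whenever some $x^i$ is a robust image of $C$. It vanishes on $B$. Consequently,

$$\mathbb Ef\ge L(1-e^{-r\beta})\ge\tfrac34Lr\beta,\qquad\mathbb E[f(x)1_B(x^\tau)]\le L\beta\delta,$$

where the second inequality is a union bound over the members of the stack.

The covariance of $f(x)$ and $1_B(x^\tau)$ equals $\sum_{S\ne\emptyset}(1-\tau)^{|S|}\langle f_S,(1_B)_S\rangle$. By Cauchy–Schwarz and Lemma 9, its absolute value is at most $\frac12\Lambda\sqrt{\ln(1/\tau)}$. Combining these estimates,

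$$\tfrac38Lr\beta\le L\beta\delta+\tfrac12\Lambda\sqrt{\ln(1/\tau)}.$$

Thus $r<3\delta+6\Lambda\sqrt{\ln(1/\tau)}/L$, which proves the theorem. ∎

#### Proving Corollary 1

The first part is Theorem 4 with $c=4/r$. For the second, use Theorem 2 with $t=(1-r)/2$. Both classes have measure $1/2$, so their noise failure rate is the probability that $x$ and $x^\tau$ receive different labels. This is within $2/n$ of the same probability for majority, which tends to $\arccos(1-\tau)/\pi$ by the central limit theorem [15, Chapter 5]. The limit is below $r/4$ when $\tau$ is small. ∎

### A.5 Proof of Theorem 5

For $0<u<1$, let $\nu_u$ be the product distribution with marginals $\nu_{u,p}=(1-u)\mu_{-,p}+u\mu_{+,p}$. On the support of $\nu_{u,p}$, put $g_p=(\mu_{+,p}-\mu_{-,p})/\nu_{u,p}$. Since $(a-b)^2\le2(a+b)(\sqrt a-\sqrt b)^2$ for $a,b\ge0$,

$$\sum_p\mathbb E_{\nu_u}g_p^2\le\frac{2H^2}{\min(u,1-u)}.$$

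Let $f$ be stroke-Lipschitz, and decompose it with respect to $\nu_u$. Theorem 3 and Cauchy–Schwarz give

$$\frac d{du}\mathbb E_{\nu_u}f=\sum_p\mathbb E_{\nu_u}[f_{\{p\}}g_p]\le\Lambda H\sqrt{\frac2{\min(u,1-u)}}.$$

Integrating yields $\mathbb E_{\mu_+}f-\mathbb E_{\mu_-}f\le4\Lambda H$.

Let $B_\pm$ be the set of robust images with label $\pm$. If $B_-$ is empty, the robust accuracy is at most $1/2$. Otherwise take $f=\min(L,d(\cdot,B_-))$, which equals $0$ on $B_-$ and $L$ on $B_+$. Then

$$L\big(\mu_+(B_+)+\mu_-(B_-)-1\big)\le4\Lambda H.$$

The robust accuracy is $\frac12(\mu_+(B_+)+\mu_-(B_-))$, so it is at most $\frac12+2\Lambda H/L$. ∎

#### Proving Corollary 2

Here $H^2\le2\alpha^2$. The claim for long strokes follows from Theorem 5, since a constant classifier attains $1/2$.

For short strokes, fix $t\in(0,1)$ and use Algorithm 1. For large $n$, every image in $A_\pm$ is robust and has label $\pm$. The density of $\mu_\pm$ has second moment $(1+\alpha^2/n^2)^{n^2}\le e^{\alpha^2}$ under $\mu$. By Cauchy–Schwarz and Lemma 4, the images that are not typical have $\mu_\pm$-probability $o(1)$.

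Under $\mu_\pm$, the variable $\Sigma/n$ converges in law to $N(\pm\alpha,1)$. So the robust accuracy is at least $\Phi(\alpha-t)-o(1)$, and $t$ can be arbitrarily small. No classifier exceeds $\Phi(\alpha)+o(1)$, because majority is the likelihood ratio test. ∎

### A.6 Proof of Theorem 6

Suppose that $C$ is $r$-robust to strokes of the stated length. Partition $P$ into $k=m^2$ rectangles $P_i$ with sides at most $s=\lceil n/m\rceil$. Choose $s$-by-$s$ squares $P_i'\subseteq P$ with $P_i\subseteq P_i'$.

An *$i$-section* is a set of images obtained by fixing all pixels outside $P_i'$. Call it *thin* if at most half of it lies in $C$.

Apply Theorem 1, with $c=\ln(4k/r)$, in each thin $i$-section that meets $C$. For each $i$, the robust images of $C$ in thin $i$-sections have total measure at most $r\mu(C)/(2k)$. Let $A$ be the set of robust images of $C$ that lie in no thin section. Then $\mu(A)\ge r\mu(C)/2$.

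Every section that meets $A$ is more than half filled by $C$. Hence the projection of $A$ that forgets the pixels in $P_i$ has measure at most $2\mu(C)$. The Loomis–Whitney inequality [12] bounds $\mu(A)^{k-1}$ by the product of the measures of these $k$ projections. Therefore

$$\big(r\mu(C)/2\big)^{k-1}\le\big(2\mu(C)\big)^k.$$

This gives $\mu(C)\ge\frac12(r/4)^{k-1}>(r/4)^k$, contrary to the hypothesis. ∎
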